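# The exact accuracy barrier and the critical temperature for mesh-free solvers of exploratory Hamilton–Jacobi–Bellman equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a high-dimensional entropy-regularized control problem can be solved before the curse of dimensionality sets in. The system consists of $N$ linear stochastic units with compact action sets, coupled through an arbitrary reward with bounded Hessian. We identify a number $\Delta$, given by a deterministic variational problem for a single unit. Every loss per unit above $\Delta$ is reached by a mesh-free policy iteration whose number of reward evaluations does not depend on $N$. Every loss below $\Delta$ requires exponentially many evaluations, whatever the algorithm. For the optimal value the threshold is $\Delta/2$, and it persists for explicitly given rewards unless $\mathrm{NP}=\mathrm{RP}$. Under box constraints, $\Delta$ vanishes exactly when the temperature $\lambda$ is at least an explicit critical value $\lambda_c$. For scalar integrators, $\Delta$ is comparable to $\exp(-2\pi/\sqrt{\lambda_c/\lambda-1})$ at all lower temperatures.

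## 1 Introduction

Exploratory control replaces the maximum in the Hamilton–Jacobi–Bellman (HJB) equation by a softmax at temperature $\lambda$ (Wang, Zariphopoulou, and Zhou 2020; Tang, Zhang, and Zhou 2022). The smooth Hamiltonian is well suited to policy iteration (Tran, Wang, and Zhang 2025; Ma, Wang, and Zhang 2024). Kim et al. (2025) implemented this iteration with physics-informed neural networks (PINNs) and bounded its $L^2$ error by the training errors. They also reported good performance on box-constrained regulators whose state and action dimensions grow together. Their estimate requires the product of the softmax Lipschitz constant and a policy-evaluation constant to be less than one, and these constants depend on the dimension. This raises a basic question. Does temperature make high-dimensional control tractable, and how much is needed?

Existing results do not answer it. Jiao et al. (2026) propagate residual and policy errors over a finite horizon, taking these errors as given. Dimension-free Monte Carlo methods exist for entropy-regularized planning (Grill et al. 2019; Meunier, Reisinger, and Zhang 2025) and for semilinear equations (Hutzenthaler, Jentzen, and Kruse 2022). They treat the reward range or the Lipschitz constant of the Hamiltonian as fixed, whereas both grow when every coordinate has its own control. Recursive gradient methods solve convex multistage problems (Zhang and Jaillet 2025; Cetin, Chen, and Goldberg 2025), and a sufficiently large entropy weight makes localized policy iteration converge on networks (Zhang et al. 2023). On the negative side, particular HJB solvers can fail in high dimension (Wang et al. 2022; Hutzenthaler and Nguyen 2025), and nonconvex optimization has exponential worst-case cost at small enough error (Nemirovski and Yudin 1983). To our knowledge, the boundary between the tractable and intractable regimes has not been located.

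We locate it exactly for linear dynamics. The simplest case is the equation
$$
\rho v=\tfrac12\operatorname{tr}D^2v+\lambda\sum_{i=1}^N\ln\frac{\sinh(\partial_iv/\lambda)}{\partial_iv/\lambda}+r(x),\qquad \|D^2r\|\le\Lambda, \tag{1}
$$
which corresponds to actions in $[-1,1]^N$. Put $\lambda_c=4\Lambda/(3\rho^2)$. If $\lambda\ge\lambda_c$, then $v(0)/N$ can be computed to any accuracy from a number of evaluations of $r$ and $\nabla r$ that is independent of $N$. If $\lambda<\lambda_c$, this remains true down to an accuracy $\Delta/2$, where
$$
\Delta\asymp\frac{\Lambda}{\rho^3}\exp\Big(-\frac{2\pi}{\sqrt{\lambda_c/\lambda-1}}\Big).
$$
Any better accuracy costs exponentially many evaluations.

The paper makes three contributions.

- We give an exact formula for the accuracy at which the cost jumps from dimension-free to exponential, for arbitrary compact action sets and arbitrary constant noise (Theorem 1).
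- We show that the same threshold is a barrier for polynomial-time computation with explicitly given rewards (Theorem 3).
- We compute the critical temperature under box constraints and determine the order of the barrier below it for integrators (Theorems 4 and 5).

Several tools are borrowed. Measuring nonconvexity by the distance to an envelope goes back to Aubin and Ekeland (1976), and quadratic convexification to Maranas and Floudas (1994). Evaluating gradient iterates recursively along the observed history follows the two works on multistage problems cited above. Hiding an asymmetric optimum follows the symmetry-gap method of Vondrák (2013), and replacing the oracle by a code follows Dobzinski and Vondrák (2012). The new point is that, for stochastic control, the resulting upper and lower bounds can be made to meet.

## 2 Problem setup

### 2.1 Exploratory HJB equations

A *unit* is specified by matrices $A,\sigma\in\mathbb R^{n\times n}$, a compact action set $U$ with a finite nonzero measure $\mu$, and bounded Borel functions $b:U\to\mathbb R^n$ and $\ell:U\to\mathbb R$. Finite action sets and degenerate $\sigma$ are allowed. The system has $N$ units and state $x=(x_1,\dots,x_N)\in\mathbb R^d$, where $d=nN$.

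Let $(\mathcal F_t)$ be generated by independent Brownian motions $W^1,\dots,W^N$ and an independent random seed known at time zero. A policy is a progressively measurable process $\pi_t$ of probability densities with respect to $\mu^{\otimes N}$. The state follows
$$
dX^i_t=(AX^i_t+a^i_t)\,dt+\sigma\,dW^i_t,\qquad a^i_t=\int b(u_i)\,\pi_t(u)\,d\mu^{\otimes N},\qquad X_0=0 .
$$
The payoff and the optimal value are
$$
J(\pi)=\mathbb E\int_0^\infty e^{-\rho t}\Big[r(t,X_t)+\int\Big(\sum_i\ell(u_i)-\lambda\ln\pi_t\Big)\pi_t\,d\mu^{\otimes N}\Big]dt,\qquad V=\sup_\pi J(\pi).
$$
Adding a constant to $\ell$ shifts all payoffs by a known amount. We therefore assume that $\pi^\circ=e^{\ell/\lambda}\mu$ is a probability measure, and set
$$
h(p)=\lambda\ln\int_Ue^{b(u)\cdot p/\lambda}\,d\pi^\circ(u).
$$
Then $V=v(0,0)$ for the value function $v$, whose exploratory HJB equation is
$$
\rho v-\partial_tv=\sum_{i=1}^N\Big[Ax_i\cdot\nabla_iv+\tfrac12\operatorname{tr}(\sigma\sigma^\top D_i^2v)+h(\nabla_iv)\Big]+r(t,x).
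$$
The proofs use only the control formulation.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the root mean square of a random vector. Constants $C$ may change from line to line and never depend on $N$ or $r$. For a control $a$ of one unit or of all units, $y^a$ solves $\dot y=Ay+a$, $y(0)=0$, in each unit. Thus $X=y^a+Z$, where $Z$ is the Gaussian process obtained with $a=0$.

**Assumption 1.**

- **(A1)** The unit and the constants $\rho,\lambda,\Lambda>0$ are fixed. All eigenvalues of $A$ have real part less than $\rho/2$.
- **(A2)** For some $L\ge\Lambda$, the reward belongs to the class $\mathcal R_N(L)$ of functions with $r(t,\cdot)\in C^2(\mathbb R^d)$ and
$$
-LI\preceq D_x^2r\preceq\Lambda I,\qquad |r(t,0)|\le LN,\qquad|\nabla r(t,0)|\le L\sqrt N,
$$
$$
|r(t,x)-r(t',x)|\le L|t-t'|\,(N+|x|^2).
$$

No symmetry, sparsity or separability of $r$ is assumed. Rewards are of order one per unit, so errors are measured per unit. A reward that does not depend on $t$ is called *stationary*.

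Let $c(a)=\sup_p\{p\cdot a-h(p)\}$ and $\mathcal A=\nabla h(\mathbb R^n)$. The set $\mathcal A$ is the relative interior of the convex hull of the support of the law of $b$ under $\pi^\circ$ (Brown 1986, Chapter 3). The function $c$ is convex, nonnegative and continuous on $\mathcal A$, and it vanishes at $a^\circ=\nabla h(0)$.

The action term in $J$ equals $-\lambda\,\mathrm{KL}(\pi_t\|(\pi^\circ)^{\otimes N})$. The Gibbs variational inequality therefore gives
$$
J(\pi)\le J(a):=\mathbb E\int_0^\infty e^{-\rho t}\Big[r(t,X_t)-\sum_ic(a_t^i)\Big]dt. \tag{2}
$$
Equality holds for the product of the softmax laws proportional to $e^{b\cdot p_i/\lambda}\pi^\circ$, whose means are $a^i=\nabla h(p_i)$. We identify each $\mathcal A^N$-valued control with this policy.

### 2.2 Mesh-free algorithms and the accuracy barrier

An algorithm knows all the data except $r$. A *query* at $(t,x)$ returns the value of $r$ and all derivatives that exist there. Queries may be random and adaptive. The *cost* is the largest expected number of queries over $r\in\mathcal R_N(L)$. This model includes PINN methods with any architecture, optimizer or collocation rule.

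We consider two tasks.

- A *controller* observes the state, may query at any time, and produces a policy. It has *loss* $\varepsilon$ if $V-J(\pi)\le\varepsilon N$ for every $r\in\mathcal R_N(L)$.
- An *estimator* returns a number $\tilde V$. It has *error* $\varepsilon$ if $\mathbb P(|\tilde V-V|\le\varepsilon N)\ge2/3$ for every such $r$.

A *step control* is a deterministic function $a:[0,\infty)\to\mathcal A$ that is constant on each of finitely many intervals covering $[0,\infty)$. Define
$$
\Phi(a)=\int_0^\infty e^{-\rho t}\Big[\frac\Lambda2|y^a(t)|^2-c(a(t))\Big]dt,\qquad
\Delta=\sup\big\{\mathbb E\,\Phi(a)-\Phi(\mathbb Ea)\big\}. \tag{3}
$$
The supremum is over random choices $a$ among finitely many step controls. Equivalently,
$$
\Delta=\sup\int_0^\infty e^{-\rho t}\Big[\frac\Lambda2\operatorname{Var}y^a(t)-\big(\mathbb E\,c(a(t))-c(\mathbb Ea(t))\big)\Big]dt, \tag{4}
$$
where $\operatorname{Var}y=\mathbb E|y-\mathbb Ey|^2$. This weighs the gain from spreading the units apart against the cost of giving them different policies. We have $0\le\Delta<\infty$, and $\Delta$ does not depend on $N$, $L$ or $\sigma$.

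**Theorem 1 (Exact accuracy barrier).** *Suppose Assumption 1 holds.*

*(a) Let $\varepsilon>\Delta$. For every $L$ there are a controller with loss $\varepsilon$ and an estimator with error $\varepsilon/2$ whose costs are bounded independently of $N$. They query only $r$ and $\nabla r$, and otherwise perform $O(N)$ operations on vectors of fixed dimension.*

*(b) Let $0\le\varepsilon<\Delta$. There are $L$ and $C$ such that, for all large $N$, every controller with loss $\varepsilon$ and every estimator with error $\varepsilon/2$ has cost at least $e^{N/C}$.*

Part (a) is proved in Section 3 and part (b) in Section 4.

## 3 Convexified mesh-free approach

The function $y\mapsto r(t,Z_t+y)-\frac\Lambda2|y|^2$ is concave. What remains of the payoff is a sum of $N$ copies of $\Phi$, which does not involve $r$. We replace each copy by a concave majorant and improve the policy for the resulting concave problem.

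Fix $\delta\in(0,1)$ and an integer $K$, and set
$$
t_k=k\delta,\qquad \omega_k=\int_{t_k}^{t_{k+1}}e^{-\rho t}dt,\qquad Q=a^\circ+(1-\delta)(\overline{\mathcal A}-a^\circ).
$$
The set $Q$ is a compact convex subset of $\mathcal A$. A *grid control* takes an $\mathcal F_{t_k}$-measurable value $a_k\in Q^N$ on $[t_k,t_{k+1})$ for $0\le k<K$, and equals $a^\circ$ in every unit afterwards. Write $y_k^a=y^a(t_k)$ and $Z_k=Z_{t_k}$, and put
$$
J_\delta(a)=\mathbb E\sum_{k<K}\omega_k\Big[r(t_k,Z_k+y^a_k)-\sum_ic(a^i_k)\Big].
$$
For a single unit and $a\in Q^K$, put
$$
\Phi_\delta(a)=\sum_{k<K}\omega_k\Big[\frac\Lambda2|y^a_k|^2-c(a_k)\Big].
$$

**Lemma 1 (Time discretization).** *For each $\eta>0$ there are $\delta$ and $K$, independent of $N$ and of $r\in\mathcal R_N(L)$, such that:*

1. *$|J-J_\delta|\le\eta N$ on grid controls;*
2. *$V\le\sup J(a)+\eta N$, where the supremum is over grid controls;*
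3. *$|\Phi-\Phi_\delta|\le\eta$ on $Q^K$.*

**Lemma 2 (Smooth concave majorant).** *For these parameters there is a smooth concave function $\Psi$ on $\mathbb R^{nK}$, with bounded gradient and Hessian, such that*
$$
\Phi_\delta\le\Psi\le\Phi_\delta+\Delta+4\eta\quad\text{on }Q^K .
$$

The proofs are in Appendices A and B. The function $\Psi$ is built once and serves for all $N$ and $r$.

In the rest of this section $Z=(Z_0,\dots,Z_{K-1})$. Define
$$
f(a,Z)=\sum_{k<K}\omega_k\Big[r(t_k,Z_k+y^a_k)-\frac\Lambda2|y_k^a|^2\Big]+\sum_{i=1}^N\Psi(a^i),\qquad \hat J(a)=\mathbb Ef(a,Z).
$$
Applying Lemma 2 to each unit along each sample path gives
$$
J_\delta\le\hat J\le J_\delta+(\Delta+4\eta)N\quad\text{on grid controls.} \tag{5}
$$
The linear maps $a\mapsto y_k^a$ act unit by unit, so their norms do not depend on $N$. Hence there is $\beta>0$, independent of $N$ and $r$, such that for all $a\in Q^{NK}$,
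$$
-\beta I\preceq D_a^2f\preceq0,\qquad|\nabla_af|\le C(\sqrt N+|Z|),\qquad|f|\le C(N+|Z|^2). \tag{6}
$$
We write $\nabla_kf$ for the gradient with respect to $a_k$.

---

**Algorithm 1: Convexified policy iteration**

**Input:** number of iterations $I$ and sample size $M$.

**Procedure** $\mathrm{Act}(j,k,z_{0:k})$:

1. If $j=0$, return $(a^\circ,\dots,a^\circ)$.
2. **Policy evaluation.** Draw independent continuations $Z^{(1)},\dots,Z^{(M)}$ of the history $z_{0:k}$. For each $l\le M$ and $k'<K$, compute $a^{(l)}_{k'}=\mathrm{Act}(j-1,k',Z^{(l)}_{0:k'})$ with fresh randomness.
3. **Policy improvement.** Return
$$
\operatorname{Proj}_{Q^N}\Big(\frac1M\sum_{l=1}^M\big[a_k^{(l)}+\beta^{-1}\nabla_kf(a^{(l)},Z^{(l)})\big]\Big).
$$

**Controller.** At time $t_k$, recover $Z_k=X_{t_k}-y_k^{\tilde a}$. Play the softmax policy with means $\tilde a_k=\mathrm{Act}(I,k,Z_{0:k})$ until $t_{k+1}$. After $t_K$, play $\pi^\circ$ in every unit.

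**Estimator.** Average $f(\tilde a,Z)$ over $M$ independent simulated runs and subtract $\Delta N/2$.

---

By induction, $\mathrm{Act}(j,\cdot,\cdot)$ makes at most $(2KM)^j$ queries. The controller and the estimator therefore cost at most $(2KM)^{I+1}$. All other operations are sums or act on one unit at a time.

### 3.1 Error estimates

Let $a^{[j]}$ be the iterates with exact expectations. They start from $a^\circ$ in every component and satisfy
$$
a_k^{[j+1]}=\operatorname{Proj}_{Q^N}\Big(a_k^{[j]}+\beta^{-1}\mathbb E\big[\nabla_kf(a^{[j]},Z)\mid\mathcal F_{t_k}\big]\Big). \tag{7}
$$
By induction and the Markov property of $Z$, the value $a_k^{[j]}$ is a function of $Z_{0:k}$. Let $\hat V$ be the supremum of $\hat J$ over grid controls.

**Three sources of error.** The loss splits as
$$
V-J(\tilde a)=\underbrace{V-\hat V+\hat J(\tilde a)-J(\tilde a)}_{\text{(relaxation error)}}+\underbrace{\hat V-\hat J(a^{[I]})}_{\text{(iteration error)}}+\underbrace{\hat J(a^{[I]})-\hat J(\tilde a)}_{\text{(sampling error)}} .
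$$

**Theorem 2 (Dimension-free error).** *Fix $\eta>0$. There are constants $C$ and $C_I$, independent of $N$, $r$ and $M$, with $C$ also independent of $I$, such that*
$$
\frac{V-J(\tilde a)}N\le\Delta+7\eta+\frac CI+\frac{C_I}{\sqrt M},\qquad
\frac{\|\tilde V-V\|_2}N\le\frac\Delta2+7\eta+\frac CI+\frac{C_I}{\sqrt M}.
$$

*Proof.* **Relaxation error.** Lemma 1 and (5) give
$$
V-\hat V\le2\eta N,\qquad\hat J(\tilde a)-J(\tilde a)\le(\Delta+5\eta)N. \tag{8}
$$

**Iteration error.** Consider the Hilbert space of adapted square-integrable sequences $(a_k)_{k<K}$ with norm $\|\cdot\|_2$. On this space $\hat J$ is concave, and its gradient $(\mathbb E[\nabla_kf\mid\mathcal F_{t_k}])_k$ is $\beta$-Lipschitz. Projection onto the grid controls acts pointwise. Thus (7) is projected gradient ascent.

We use the standard argument for that method (Beck and Teboulle 2009). Concavity, the Lipschitz bound and the projection inequality give, for every grid control $a$,
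$$
\hat J(a)-\hat J(a^{[j+1]})\le\frac\beta2\Big(\|a-a^{[j]}\|_2^2-\|a-a^{[j+1]}\|_2^2\Big).
$$
Taking $a=a^{[j]}$ shows that $\hat J(a^{[j]})$ is nondecreasing. Summing over $j<I$ for a fixed $a$ then gives
$$
\hat V-\hat J(a^{[I]})\le\frac{\beta K(\operatorname{diam}Q)^2}{2I}\,N. \tag{9}
$$

**Sampling error.** Put $e_j=\max_k\|\mathrm{Act}(j,k,Z_{0:k})-a_k^{[j]}\|_2$, so that $e_0=0$. Each continuation $Z^{(l)}$ of $Z_{0:k}$ has the law of $Z$. By (6), the map $a\mapsto a+\beta^{-1}\nabla_af(a,Z)$ is $1$-Lipschitz. Replacing $a^{(l)}$ by $a^{[j-1]}(Z^{(l)})$ in Step 3 therefore changes the average by at most $\sqrt K\,e_{j-1}$ in $\|\cdot\|_2$.

After this replacement the summands are conditionally independent given $Z_{0:k}$. Their conditional mean is the vector whose projection is $a_k^{[j]}$. By (6), the average differs from this mean by at most $C\sqrt{N/M}$ in $\|\cdot\|_2$. Since projection is nonexpansive,
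$$
e_j\le\sqrt K\,e_{j-1}+C\sqrt{N/M}.
$$
The gradient bound in (6) and the Cauchy–Schwarz inequality now give
$$
|\hat J(a^{[I]})-\hat J(\tilde a)|\le C\sqrt N\,e_I\le C_IN/\sqrt M. \tag{10}
$$

Adding (8)–(10) proves the first estimate. Since $J(\tilde a)\le V$, the same bounds give
$$
-2\eta-\frac CI-\frac{C_I}{\sqrt M}\le\frac{\hat J(\tilde a)-V}N\le\Delta+5\eta .
$$
The estimator has mean $\hat J(\tilde a)-\Delta N/2$. By (6), its standard deviation is at most $CN/\sqrt M$. This proves the second estimate. ∎

*Proof of Theorem 1(a).* Choose $\eta$ small, then $I$ large, then $M$ large. The controller has loss less than $\varepsilon$. The bias of $\tilde V/N$ is bounded by a number less than $\varepsilon/2$, and its variance is $O(1/M)$. Chebyshev's inequality gives the claim for the estimator. ∎

## 4 Hard instances

### 4.1 Rewards given by queries

We turn a nearly optimal family in (4) into a reward that pays the units for splitting into groups. The partition into groups is hidden.

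**Construction.** Fix $\varepsilon<\varepsilon'<\Delta$ and a finite family for which the integral in (4) exceeds $\varepsilon'$. The integral is continuous in the probabilities, so we may take them to be multiples of $1/q$ for a prime $q$. After repeating controls, the family is uniform over $a^{(j)}$, $j\in\mathbb Z_q$. Write
$$
\bar a=\frac1q\sum_ja^{(j)},\qquad\bar c(t)=\frac1q\sum_jc(a^{(j)}(t)),\qquad\varrho(t)^2=\frac1q\sum_j|y^{a^{(j)}}(t)-y^{\bar a}(t)|^2 .
$$
We choose $T<\infty$, $\kappa>0$, $\Lambda'<\Lambda$ and two $C^2$ functions:

- $P:[0,\infty)\to\mathbb R^n$, with compact support;
- $G:[0,\infty)\to[0,\infty)$, which vanishes on $[0,\kappa]$, is eventually constant, and satisfies $|G''|\le\Lambda'$.

They are chosen so that
$$
\int_0^Te^{-\rho t}G(\varrho(t))\,dt-\int_0^\infty e^{-\rho t}\big[\bar c+h(P)-P\cdot\bar a\big]dt>\varepsilon'. \tag{11}
$$
To see that this is possible, write $\bar a=\nabla h(\bar p)$ with $\bar p$ a step function. Then $h(\bar p)-\bar p\cdot\bar a=-c(\bar a)$. Let $P$ approximate $\bar p$ boundedly and almost everywhere. Take $T$ large, and let $G'$ be a smoothed tent with slopes $\pm\Lambda'$ that starts at $2\kappa$ and peaks beyond $\max_{[0,T]}\varrho$. As $\kappa\downarrow0$ and $\Lambda'\uparrow\Lambda$, we have $G(\varrho(t))\to\Lambda\varrho(t)^2/2$ uniformly on $[0,T]$. So the left side of (11) can be made arbitrarily close to the integral in (4).

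Assume $N=qN'$. For other $N$, leave fewer than $q$ units out of the reward and let them play $\pi^\circ$ in the test policy below; the argument is unchanged. Label the units by pairs $(l,k)\in\{1,\dots,N'\}\times\mathbb Z_q$. Given a word $\theta\in\mathbb Z_q^{N'}$, assign to unit $(l,k)$ the *type* $k+\theta_l$. Each type occurs exactly $N'$ times.

Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^d$ onto the vectors that are constant on each type and satisfy $\sum_ix_i=0$. Its rank is $n(q-1)$. Let $\chi:[0,\infty)\to[0,1]$ be a $C^2$ cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\xi=\rho P-A^\top P-\dot P$ and a constant $S\ge1$, set
$$
r_0(t,x)=\sum_i\xi(t)\cdot x_i,\qquad g_\theta(x)=N\,G\Big(\frac{|\Pi_\theta x|}{\sqrt N}\Big)\chi\Big(\frac{|x|}{S\sqrt N}\Big),\qquad r_\theta=r_0+g_\theta .
$$
Denote the corresponding optimal values by $V_0$ and $V_\theta$. We have $0\le g_\theta\le CN$, and $g_\theta$ vanishes outside the closed set
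$$
E_\theta=\{x:\ |\Pi_\theta x|\ge\kappa\sqrt N,\ |x|\le2S\sqrt N\}.
$$

**Lemma 3 (The hidden reward matters).** *For suitable $S$ and $L$, the rewards $r_0$ and $r_\theta$ lie in $\mathcal R_N(L)$. For all large $N$ and every $\theta$,*
$$
V_0=N\int_0^\infty e^{-\rho t}h(P(t))\,dt,\qquad V_\theta\ge V_0+\varepsilon'N .
$$

*Proof.* The Hessian of $z\mapsto G(|z|)$ has eigenvalues $G''(|z|)$ and $G'(|z|)/|z|$, both at most $\Lambda'$ in absolute value. Thus $NG(|\Pi_\theta x|/\sqrt N)$ is bounded by $CN$, its gradient by $C\sqrt N$, and its Hessian by $\Lambda'$. The cutoff factor has gradient at most $C/(S\sqrt N)$ and Hessian at most $C/(S^2N)$. Hence
$$
\|D^2g_\theta\|\le\Lambda'+C/S\le\Lambda
$$
for large $S$. The other conditions in (A2) hold with $L=\max(\Lambda,\sup|\xi|,\sup|\dot\xi|)$.

Itô's formula for $e^{-\rho t}P(t)\cdot X_t^i$ shows that every control satisfies
$$
\mathbb E\int_0^\infty e^{-\rho t}\xi\cdot X^i\,dt=\mathbb E\int_0^\infty e^{-\rho t}P\cdot a^i\,dt .
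$$
We have $P\cdot a-c(a)\le h(P)$, with equality at $a=\nabla h(P)$. The formula for $V_0$ follows from (2).

Now let every unit of type $j$ play $a^{(j)}$. The payoff of this test policy under $r_0$ is $N\int_0^\infty e^{-\rho t}(P\cdot\bar a-\bar c)\,dt$. Moreover,
$$
|\Pi_\theta y^a(t)|=\sqrt N\varrho(t),\qquad\mathbb E|\Pi_\theta Z_t|^2\le nq\,\|\operatorname{Cov}Z_t^1\| .
$$
On $[0,T]$, the variable $|Z_t|^2/N$ has bounded mean and variance $O(1/N)$, while $|y^a(t)|\le C\sqrt N$. For large $S$, it follows that $\mathbb P(|X_t|>S\sqrt N)=O(1/N)$. Since $G$ is bounded and Lipschitz,
$$
\mathbb Eg_\theta(X_t)/N\to G(\varrho(t))
$$
uniformly in $t\le T$ and $\theta$. As $g_\theta\ge0$, inequality (11) gives the bound on $V_\theta$. ∎

**Lemma 4 (The hidden reward is hard to see).** *Put $\kappa_1=\kappa/n$. Each $x\in\mathbb R^d$ determines $2nq$ lists $(F_l)_{l\le N'}$ of functions $F_l:\mathbb Z_q\to\mathbb R$ with $\sum_zF_l(z)=0$. If $x\in E_\theta$, then one of these lists satisfies*
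$$
\frac1{N'}\sum_lF_l(\theta_l)\ge\kappa_1,\qquad\frac1{N'}\sum_l\max_zF_l(z)^2\le4qS^2. \tag{12}
$$
*Consequently, for fixed $x$ and uniformly random $\theta$,*
$$
\mathbb P(x\in E_\theta)\le p_N:=2nq\exp\Big(-\frac{\kappa_1^2N'}{8qS^2}\Big).
$$

*Proof.* Let $\bar x_l=q^{-1}\sum_kx_{(l,k)}$. For $j\in\mathbb Z_q$ and a signed coordinate vector $e$ of $\mathbb R^n$, put
$$
F_l(z)=e\cdot(x_{(l,j-z)}-\bar x_l).
$$
These functions sum to zero over $z$, and $\sum_l\max_zF_l(z)^2\le|x|^2$.

On the units of type $j$, the vector $\Pi_\theta x$ equals
$$
m_j=\frac1{N'}\sum_l(x_{(l,j-\theta_l)}-\bar x_l).
$$
Hence $|\Pi_\theta x|^2/N=q^{-1}\sum_j|m_j|^2$. If $x\in E_\theta$, then $e\cdot m_j\ge\kappa_1$ for some $j$ and $e$, which gives (12).

If $|x|>2S\sqrt N$, the probability is zero. Otherwise apply Hoeffding's inequality to each list and take a union bound. ∎

*Proof of Theorem 1(b).* Consider an algorithm of cost $\mathsf Q$. Run it on $r_0$ and on $r_\theta$ with the same seed and the same Brownian motions. The runs coincide outside the event $\mathcal E_\theta$ that the run on $r_0$ queries a state in $E_\theta$. That run does not depend on $\theta$. By Lemma 4, the average of $\mathbb P(\mathcal E_\theta)$ over $\theta$ is at most $\mathsf Qp_N$.

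For an estimator with error $\varepsilon/2$, the acceptable answers for $r_0$ and $r_\theta$ are disjoint by Lemma 3. Thus $\mathbb P(\mathcal E_\theta)\ge1/3$ for every $\theta$, and $\mathsf Q\ge1/(3p_N)$.

For a controller, let $X^0$ be the state in the run on $r_0$. In the run on $r_\theta$, the payoff without the term $g_\theta$ is at most $V_0$. The full payoff is therefore at most
$$
V_0+CN\,\mathbb P(\mathcal E_\theta)+CN\int_0^\infty e^{-\rho t}\,\mathbb P(X_t^0\in E_\theta)\,dt .
$$
Its average over $\theta$ is at most $V_0+CN(\mathsf Q+1)p_N$. A controller with loss $\varepsilon$ must earn at least $V_0+(\varepsilon'-\varepsilon)N$ for every $\theta$. Hence $\mathsf Q+1\ge(\varepsilon'-\varepsilon)/(Cp_N)$. ∎

### 4.2 Rewards given explicitly

Access to a program for the reward does not remove the barrier.

**Theorem 3 (Computational barrier).** *Let $A$ be rational and $0\le\varepsilon<\Delta$. There is an $L$ such that every Boolean formula $\phi$ with at most one satisfying assignment determines a reward $r_\phi\in\mathcal R_N(L)$, with $N$ polynomial in the size of $\phi$, and the following hold.*

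1. *Given $\phi$, the reward and its first two spatial derivatives can be evaluated at rational points, to any number of digits, in polynomial time.*
2. *If a randomized polynomial-time algorithm, given $\phi$, computes $V$ within $\varepsilon N/2$ with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.*

We use two published results.

- For every prime $q$ and $\eta>0$, there are codes $\mathrm{Enc}:\mathbb Z_q^k\to\mathbb Z_q^{N'}$ with $N'$ polynomial in $k$ and with polynomial-time encoding. All messages whose codewords agree with a given word in a fraction at least $1/q+\eta$ of positions can be listed in polynomial time (Guruswami and Sudan 2000).
- A bounded-error polynomial-time algorithm that distinguishes unsatisfiable from uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).

*Proof.* In Section 4.1, take $\kappa$ and $S$ rational, and take $P$, $G$ and $\chi$ piecewise polynomial with rational data. Put $H=8qS^2/\kappa_1$ and use the code with $\eta=\kappa_1/(2qH)$. Pad messages so that $N=qN'$ is large enough for Lemma 3. If $\phi$ has the satisfying assignment $z^*$, set $r_\phi=r_\theta$ with $\theta=\mathrm{Enc}(z^*)$. Otherwise set $r_\phi=r_0$.

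To evaluate $r_\phi$ at $x$, process each list from Lemma 4 as follows. Replace $F_l$ by zero whenever $\max|F_l|>H$. Then
$$
\nu_l(z)=\frac{1+F_l(z)/H}{q}
$$
is a probability distribution on $\mathbb Z_q$. For $\tau\in(0,1)$, form the word whose $l$th symbol is the $\tau$-quantile of $\nu_l$. At most $qN'$ different words arise. List-decode each one and test all resulting assignments in $\phi$.

Suppose that $\phi$ is satisfiable and $x\in E_\theta$. For the list satisfying (12), the replacement changes the first average by at most $4qS^2/H=\kappa_1/2$. For uniform $\tau$, the expected agreement with $\theta$ is then at least $1/q+\eta$. So the procedure finds $z^*$.

If a satisfying assignment is found, evaluate $r_\theta$ directly. If none is found, then $r_\phi=r_0$ near $x$. This proves the first claim.

By Lemma 3, $V/N$ equals a fixed constant when $\phi$ is unsatisfiable, and exceeds that constant by at least $\varepsilon'$ otherwise. Since $\varepsilon<\varepsilon'$, comparing the estimate of $V/N$ with a fixed rational threshold distinguishes the two cases. ∎

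## 5 Examples

### 5.1 Linear regulators with compact action space

Let $U=[-1,1]^m$ with Lebesgue measure. Let $b(u)=Bu$, and let $\ell(u)=-R|u|^2$ up to a constant, with $R\ge0$. Define
$$
\Gamma=\sup_{\omega\in\mathbb R}\big\|((\tfrac\rho2+i\omega)I-A)^{-1}B\big\|,\qquad
s(\lambda)=\frac1\lambda\,\frac{\int_{-1}^1u^2e^{-Ru^2/\lambda}du}{\int_{-1}^1e^{-Ru^2/\lambda}du},\qquad\gamma=\Lambda\Gamma^2s(\lambda).
$$
Rescaling $u$ by $\sqrt\lambda$ shows that $s$ decreases continuously and strictly from $1/(2R)$ to $0$, where $1/0=\infty$. Thus $\gamma\le1$ exactly when $\lambda\ge\lambda_c$, for a unique $\lambda_c\ge0$. We have $\lambda_c>0$ exactly when $\Lambda\Gamma^2>2R$. If $R=0$, then $\lambda_c=\Lambda\Gamma^2/3$.

Let $w=\sup_a\Phi(a)$ over step controls. This is the value at the origin of a deterministic control problem in dimension $n$.

**Theorem 4 (Critical temperature).** *In this setting the following hold.*

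1. *If $\lambda\ge\lambda_c$, then $\Delta=0$. If $\lambda<\lambda_c$, then $\Delta\ge w>0$.*
2. *For $\varepsilon<w$, Theorems 1(b) and 3 hold with stationary, compactly supported rewards and $L=\Lambda$.*
3. *If $e^{tA}B$ has nonnegative entries for all $t\ge0$, then $\Delta=w$.*

For stationary equations, then, $\lambda_c$ is the exact threshold for the curse of dimensionality for every $A$ satisfying (A1) and every $B$. Under the sign condition, $w$ is the exact barrier. That condition holds for integrators, double integrators, and entrywise nonnegative matrices such as those used by Kim et al. (2025). For equation (1), $\Gamma=2/\rho$ and $s=1/(3\lambda)$.

The proof needs one fact about the scalar softmax. Let $h_1$ and $c_1$ denote $h$ and $c$ when $n=m=1$ and $B=1$.

**Lemma 5.** *The function $c_1$ is even and smooth on $(-1,1)$, and $c_1''\ge c_1''(0)=1/s$. If $u$ takes finitely many values in $(-1,1)$, then*
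$$
\mathbb Ec_1(u)-c_1(\mathbb Eu)\ge c_1\big(\sqrt{\operatorname{Var}u}\big)\ge\frac{\operatorname{Var}u}{2s}.
$$

The proof is in Appendix C.

*Proof of Theorem 4.* We have $h(p)=\sum_kh_1((B^\top p)_k)$ and $\mathcal A=B(-1,1)^m$. Hence $c(Bu)\le\sum_kc_1(u_k)$, with equality when $u_k=h_1'((B^\top p)_k)$ for some $p$. Given a random step control $a$, write $a=Bu$ with $u$ of this form. Put $\hat u_k(t)=\sqrt{\operatorname{Var}u_k(t)}\in[0,1)$. Lemma 5 gives
$$
\mathbb Ec(a)-c(\mathbb Ea)\ge\sum_k\big[\mathbb Ec_1(u_k)-c_1(\mathbb Eu_k)\big]\ge\sum_kc_1(\hat u_k)\ge\frac{\operatorname{Var}u}{2s}. \tag{13}
$$

By Plancherel's theorem, $\Gamma$ is the norm of $u\mapsto y^{Bu}$ on $L^2(e^{-\rho t}dt)$. Applying this to $u-\mathbb Eu$ gives
$$
\int_0^\infty e^{-\rho t}\operatorname{Var}y^a\,dt\le\Gamma^2\int_0^\infty e^{-\rho t}\operatorname{Var}u\,dt .
$$
Together with (4) and (13), this shows $\Delta=0$ when $\gamma\le1$.

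Since $\Phi$ is even and $\Phi(0)=0$, the uniform family $\{a,-a\}$ has value $\Phi(a)$ in (3). Hence $\Delta\ge w$. If $\gamma>1$, density gives a compactly supported step function $u$ with
$$
\Lambda s\int_0^\infty e^{-\rho t}|y^{Bu}|^2dt>\int_0^\infty e^{-\rho t}|u|^2dt.
$$
Because $c_1(z)=z^2/(2s)+O(z^4)$, we get $\Phi(\eta Bu)>0$ for small $\eta>0$. This proves the first claim.

For the family $\{a,-a\}$ we have $q=2$ and $\bar a=0$. We may therefore take $P=0$ in Section 4.1. Then $r_0=0$ and $r_\theta=g_\theta$, which proves the second claim.

Finally, suppose $e^{tA}B$ is entrywise nonnegative. Minkowski's inequality gives, for each coordinate $l$,
$$
\sqrt{\operatorname{Var}y_l^a(t)}\le\sum_k\int_0^t(e^{(t-t')A}B)_{lk}\,\hat u_k(t')\,dt'=y_l^{B\hat u}(t).
$$
By (13), the integral in (4) is at most $\Phi(B\hat u)\le w$. ∎

The hard instances also limit what a physics-informed loss can certify.

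**Corollary 1.** *Let $\lambda<\lambda_c$ and $0\le\varepsilon<w$. For all large $N$ and every collocation distribution $\nu$ on $\mathbb R^d$, there is a stationary $r\in\mathcal R_N(\Lambda)$ with the following property. The function $\tilde v\equiv0$, paired with its exact softmax policy, has policy-evaluation residual at most $e^{-N/C}$ in $L^2(\nu)$, while $V-\tilde v(0)\ge\varepsilon N$.*

*Proof.* For $r=g_\theta$, the softmax policy of $\tilde v$ is $(\pi^\circ)^{\otimes N}$ and the residual is $-g_\theta$. By Lemma 4, the average of $\|g_\theta\|_{L^2(\nu)}^2$ over $\theta$ is at most $CN^2p_N$. Choose a $\theta$ that meets this bound and apply Lemma 3. ∎

### 5.2 Scalar integrators below the critical temperature

Let $n=1$ and $A=0$, and let $\ell$ be constant. The action set is arbitrary, provided $b$ is not constant $\mu$-almost everywhere. Let $\varsigma$ be the largest variance of $b$ under the probability measures proportional to $e^{pb}\mu$, $p\in\mathbb R$. The maximum exists because this variance is continuous and tends to zero as $|p|\to\infty$. For $b(u)=u$ and uniform $\mu$, we have $\varsigma=1/3$ on $[-1,1]$ and $\varsigma=1$ on $\{-1,1\}$.

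**Theorem 5 (Essential singularity).** *Put $\lambda_c=4\Lambda\varsigma/\rho^2$. Then $\Delta=0$ for $\lambda\ge\lambda_c$. There is a constant $C$, depending only on $b$ and $\mu$, such that for all $0<\lambda<\lambda_c$,*
$$
C^{-1}\le\frac{\rho^3\Delta}{\Lambda}\,\exp\Big(\frac{2\pi}{\sqrt{\lambda_c/\lambda-1}}\Big)\le C .
$$

*Proof.* Set $s=\varsigma/\lambda$, $\gamma=\lambda_c/\lambda=4\Lambda s/\rho^2$ and $D=2\sup|b|$. Here $c=\lambda c_0$, where $c_0$ is smooth on $\mathcal A$ and independent of $\lambda$, and $\min c''=1/s$. Apply (4) to the centered paths $y^a-\mathbb Ey^a$ to get
$$
\Delta\le\sup_{y(0)=0,\ |\dot y|\le D}\mathcal I_\infty(y),\qquad\mathcal I_T(y)=\int_0^Te^{-\rho t}\Big(\frac\Lambda2y^2-\frac{\dot y^2}{2s}\Big)dt .
$$
The map $\dot y\mapsto y$ has norm $2/\rho$ on $L^2(e^{-\rho t}dt)$, so $\Delta=0$ if $\gamma\le1$.

Let $\gamma>1$ and $\omega=\frac\rho2\sqrt{\gamma-1}$. Then $\Lambda s=\rho^2/4+\omega^2$ and $\rho\pi/\omega=2\pi/\sqrt{\gamma-1}$. Substitute $z=e^{-\rho t/2}y$ and integrate the derivative of $(\frac\rho2+\omega\cot\omega t)z^2$. For $0<T<\pi/\omega$, this gives
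$$
-2s\,\mathcal I_T(y)=\Big(\frac\rho2+\omega\cot\omega T\Big)e^{-\rho T}y(T)^2+\int_0^T(\dot z-\omega z\cot\omega t)^2dt. \tag{14}
$$
There is no boundary term at zero because $z(t)=O(t)$.

**Upper bound.** Suppose $\gamma\le5/4$, so that $\omega\le\rho/4$. Take $T=\pi/\omega-8/\rho>0$. Since $\cot x\le1/x$ on $(0,\pi)$, we have $\omega\cot\omega T\ge-\rho/8$. With $Y=|y(T)|$, identity (14) gives
$$
\mathcal I_T(y)\le-\frac{3\rho}{16s}e^{-\rho T}Y^2\le-\frac{3\Lambda}{5\rho}e^{-\rho T}Y^2 .
$$
After time $T$ we have $|y(t)|\le Y+D(t-T)$. Therefore
$$
\mathcal I_\infty(y)\le\Lambda e^{-\rho T}\Big(-\frac{Y^2}{10\rho}+\frac{DY}{\rho^2}+\frac{D^2}{\rho^3}\Big)\le4e^8D^2\,\frac\Lambda{\rho^3}\,e^{-2\pi/\sqrt{\gamma-1}} .
$$
If $\gamma>5/4$, use $\Delta\le D^2\Lambda/\rho^3$ and $e^{-2\pi/\sqrt{\gamma-1}}\ge e^{-4\pi}$.

**Lower bound.** Choose $a_*\in\mathcal A$ with $c''(a_*)=1/s$. By Taylor's theorem, there are $\zeta_0,C_0>0$, depending only on $b$ and $\mu$, such that
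$$
\tfrac12\big[c(a_*+\zeta)+c(a_*-\zeta)\big]-c(a_*)\le\frac{\zeta^2+C_0\zeta^4}{2s}\qquad\text{for }|\zeta|\le\zeta_0 .
$$
Suppose $\gamma\le2$. Let $T_1\in(0,\pi/\omega)$ solve $\omega\cot\omega T_1=-\rho/2$. For $0<\eta\le\zeta_0$, define
$$
y(t)=\frac\eta\rho\,e^{\rho(t-T_1)/2}\,\frac{\sin\omega t}{\sin\omega T_1}\quad(t\le T_1),\qquad y(t)=\frac\eta\rho\quad(t\ge T_1).
$$
Both terms on the right of (14) vanish at $T=T_1$. Hence
$$
\mathcal I_\infty(y)=\frac{\eta^2\Lambda}{2\rho^3}\,e^{-\rho T_1}.
$$
Using $\sin^2\omega T_1=\omega^2/(\Lambda s)$ and writing $\tau=T_1-t\ge0$, we find
$$
\dot y(t)=\frac{\eta\Lambda s}\rho\,e^{-\rho\tau/2}\,\frac{\sin\omega\tau}\omega,\qquad|\dot y(t)|\le\eta\,\frac{\rho\tau}2e^{-\rho\tau/2}\le\eta .
$$
Since $1/(2s)\le2\Lambda/\rho^2$, it follows that
$$
\frac{C_0}{2s}\int_0^{T_1}e^{-\rho t}\dot y^4\,dt\le3C_0\eta^4\,\frac\Lambda{\rho^3}\,e^{-\rho T_1}.
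$$
Use the uniform family $a_*\pm\dot y$ in (4), approximating $\dot y$ uniformly by step functions. This gives
$$
\Delta\ge\Big(\frac{\eta^2}2-3C_0\eta^4\Big)\frac\Lambda{\rho^3}e^{-\rho T_1}.
$$
Fix $\eta$ small and use $\rho T_1<2\pi/\sqrt{\gamma-1}$ to obtain the lower bound.

Finally, (4) and $c=\lambda c_0$ show that $\Delta$ is nonincreasing in $\lambda$. The lower bound for $\gamma>2$ therefore follows from the case $\gamma=2$. ∎

## 6 Discussion

**The softmax constant decides tractability.** In Section 5.1, $s(\lambda)$ is the Lipschitz constant of the mean of the scalar softmax. The factor $\Lambda\Gamma^2$ bounds the positive curvature of the state reward as a function of the action. So $\gamma\le1$ is a dimension-free counterpart of the smallness condition of Kim et al. (2025). Theorem 4 shows that a condition of this kind is necessary for any method to reach arbitrary accuracy at subexponential cost.

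**The barrier opens slowly.** The exponential factor in Theorem 5 is about $2\times10^{-3}$ at $\lambda=\lambda_c/2$ and about $7\times10^{-9}$ at $\lambda=0.9\lambda_c$. Good scaling at moderate accuracy is therefore compatible with exponential cost at higher accuracy. The singularity comes from the half-period $\pi/\omega$ of a slow oscillation, the same mechanism as in the cutoff correction of Brunet and Derrida (1997).

**Noise does not move the barrier.** The constant $\Delta$ is the same for every $\sigma$. The hard directions are averages over many units, and independent noise cancels in these averages. The entropy cost is paid by every unit and does not cancel.

The results have three limitations.

**Dependence on the accuracy.** The cost bound for Algorithm 1 is independent of $N$ but is not polynomial in $1/(\varepsilon-\Delta)$. The algorithm identifies the threshold and is not proposed as a practical solver.

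**Worst-case rewards.** The lower bounds concern the whole class $\mathcal R_N(L)$, and rewards with more structure may be easier. For general units, the hard instances include a time-dependent linear term. For stationary rewards under box constraints without the sign condition, we determine the critical temperature exactly but place the barrier only between $w$ and $\Delta$.

**Linear dynamics.** The lower bounds apply to any larger model class that contains these systems. The matching upper bound uses that the state depends linearly on the mean drift. The exact barrier for nonlinear units, such as coupled pendulums, remains open.

**Summary.** For linear units coupled through a smooth reward, the best loss per unit attainable at subexponential cost equals the nonconcavity $\Delta$ of a single-unit problem. Under box constraints, entropy regularization removes this barrier exactly when $\lambda\ge\lambda_c$.

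## References

Aubin, J.-P.; and Ekeland, I. 1976. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1.

Beck, A.; and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Brown, L. D. 1986. *Fundamentals of Statistical Exponential Families.* IMS.

Brunet, É.; and Derrida, B. 1997. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56.

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Dobzinski, S.; and Vondrák, J. 2012. From query complexity to computational complexity. *STOC*.

Ellis, R. S.; Monroe, J. L.; and Newman, C. M. 1976. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.* 46.

Grill, J.-B.; Darwiche Domingues, O.; Ménard, P.; Munos, R.; and Valko, M. 2019. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

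Guruswami, V.; and Sudan, M. 2000. List decoding algorithms for certain concatenated codes. *STOC*.

Hutzenthaler, M.; Jentzen, A.; and Kruse, T. 2022. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.* 22.

Hutzenthaler, M.; and Nguyen, T. A. 2025. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton–Jacobi–Bellman equation of a stochastic control problem. arXiv:2506.23969.

Jiao, Y.; Wu, P.; Yang, J. Z.; Zhang, R.; and Zhou, T. 2026. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002.

Kim, Y.; Cho, N.; Kim, M.; and Kim, Y. 2025. Physics-informed approach for exploratory Hamilton–Jacobi–Bellman equations via policy iterations. arXiv:2508.01720.

Ma, J.; Wang, G.; and Zhang, J. 2024. Convergence analysis for entropy-regularized control problems: A probabilistic approach. arXiv:2406.10959.

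Maranas, C. D.; and Floudas, C. A. 1994. Global minimum potential energy conformations of small molecules. *J. Global Optim.* 4.

Meunier, M.; Reisinger, C.; and Zhang, Y. 2025. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

Nemirovski, A. S.; and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Tang, W.; Zhang, Y. P.; and Zhou, X. Y. 2022. Exploratory HJB equations and their convergence. *SIAM J. Control Optim.* 60.

Tran, H. V.; Wang, Z.; and Zhang, Y. P. 2025. Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. *Appl. Math. Optim.* 91.

Valiant, L. G.; and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.

Wang, C.; Li, S.; He, D.; and Wang, L. 2022. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *NeurIPS*.

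Wang, H.; Zariphopoulou, T.; and Zhou, X. Y. 2020. Reinforcement learning in continuous time and space: A stochastic control approach. *J. Mach. Learn. Res.* 21.

Zhang, J.; and Jaillet, P. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zhang, Y.; Qu, G.; Xu, P.; Lin, Y.; Chen, Z.; and Wierman, A. 2023. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *Proc. ACM Meas. Anal. Comput. Syst.* 7.

## Appendix A. Proof of Lemma 1

In this proof the constants are also independent of $\delta$ and $K$. By (A1), there is $\alpha\in(0,\rho/2)$ with $\|e^{tA}\|\le Ce^{\alpha t}$. Controls are bounded in each unit. Hence, for every control and $t\in[t_k,t_{k+1}]$,
$$
\|X_t\|_2\le C\sqrt Ne^{\alpha t},\qquad\|X_t-X_{t_k}\|_2\le C\sqrt{\delta N}e^{\alpha t}.
$$
By (A2), $|r|\le C(N+|x|^2)$ and $|\nabla r|\le L(\sqrt N+|x|)$. Together with the Lipschitz bound in time, this gives
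$$
\mathbb E|r(t,X_t)|\le CNe^{2\alpha t},\qquad\mathbb E|r(t,X_t)-r(t_k,X_{t_k})|\le C\sqrt\delta Ne^{2\alpha t}.
$$
Set $\eta_1=\sqrt\delta+e^{-(\rho-2\alpha)t_K}$. For a grid control, the action costs in $J$ and $J_\delta$ agree, so $|J-J_\delta|\le C\eta_1N$. The same argument with $N=1$, $\sigma=0$ and $r=\Lambda|x|^2/2$ gives $|\Phi-\Phi_\delta|\le C\eta_1$.

Now let $a$ be the mean drift of a policy with finite payoff. Define $a'$ to be $a^\circ$ in each unit on $[0,\delta)$, and
$$
a'_t=\frac1\delta\int_{t_{k-1}}^{t_k}a_{t'}\,dt'\qquad\text{for }t\in[t_k,t_{k+1}),\ k\ge1 .
$$
The integral $\Theta(t)=\int_0^t(a'-a)$ telescopes, so $|\Theta(t)|\le C\delta\sqrt N$. Integration by parts in each unit gives
$$
y^{a'}(t)-y^a(t)=\Theta(t)+\int_0^tAe^{(t-t')A}\Theta(t')\,dt'.
$$
This difference has norm at most $C\delta\sqrt Ne^{\alpha t}$.

Let $a''=a^\circ+(1-\delta)(a'-a^\circ)$ before $t_K$, and $a''=a^\circ$ afterwards. Then $a''$ is a grid control, and $|y^{a''}-y^a|\le C\delta\sqrt Ne^{\alpha t}$ up to time $t_K$. The expected discounted state rewards of $a$ and $a''$ therefore differ by at most $C\eta_1N$.

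The action cost does not increase. It is zero on the first interval and after $t_K$. For $1\le k<K$, convexity and $c(a^\circ)=0$ give, in each unit,
$$
\omega_k\,c(a''_{t_k})\le\omega_k\,c(a'_{t_k})\le e^{-\rho t_k}\int_{t_{k-1}}^{t_k}c(a_t)\,dt\le\int_{t_{k-1}}^{t_k}e^{-\rho t}c(a_t)\,dt .
$$
Thus $J(a'')\ge J(a)-C\eta_1N$. Use (2), and choose $\delta$ small and then $K$ large so that $C\eta_1\le\eta$. ∎

## Appendix B. Proof of Lemma 2

The function $\Phi_\delta$ is continuous on the compact convex set $Q^K$, so the convex hull of its graph is compact. Adding all downward vertical rays to this hull gives a closed convex set $\mathcal K$. By (3) and Lemma 1, every $(a,z)\in\mathcal K$ satisfies
$$
z\le\Phi_\delta(a)+\Delta+2\eta.
$$

For each $a\in Q^K$, strictly separate the point $(a,\Phi_\delta(a)+\Delta+3\eta)$ from $\mathcal K$. The separating hyperplane is not vertical, because $(a,\Phi_\delta(a))\in\mathcal K$. It is therefore the graph of an affine function $\psi\ge\Phi_\delta$ on $Q^K$ that satisfies $\psi<\Phi_\delta+\Delta+3\eta$ at $a$, and hence near $a$. By compactness, finitely many such functions $\psi_1,\dots,\psi_k$ satisfy
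$$
\Phi_\delta\le\min_j\psi_j\le\Phi_\delta+\Delta+3\eta\quad\text{on }Q^K .
$$
With $\vartheta=\eta/\ln(k+1)$, set
$$
\Psi=\eta-\vartheta\ln\sum_je^{-\psi_j/\vartheta}.
$$
This function is smooth and concave, and its gradient and Hessian are bounded. It lies between $\min_j\psi_j$ and $\min_j\psi_j+\eta$. ∎

## Appendix C. Proof of Lemma 5

We first show that $h_1'$ is concave on $[0,\infty)$. This is a case of the GHS inequality (Ellis, Monroe, and Newman 1976), for which we include a short proof.

For $p\ge0$, let $\nu$ be the density proportional to $e^{(pu-Ru^2)/\lambda}$ on $[-1,1]$, extended by zero. Let $\bar u\ge0$ be its mean. Integrating $\nu'$ over $[-1,1]$ gives
$$
\frac{p-2R\bar u}\lambda=\nu(1)-\nu(-1)\ge0 .
$$
Put $D(z)=\nu(\bar u+z)-\nu(\bar u-z)$ and $z_0=1-\bar u$. For $0\le z\le z_0$,
$$
\frac{\nu(\bar u+z)}{\nu(\bar u-z)}=e^{2z(p-2R\bar u)/\lambda}\ge1,
$$
so $D(z)\ge0$. For $z>z_0$ we have $D(z)\le0$. Since $\int_0^\infty zD(z)\,dz=0$, the third central moment satisfies
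$$
\lambda^2h_1'''(p)=\int_0^\infty z^3D(z)\,dz=\int_0^\infty z(z^2-z_0^2)D(z)\,dz\le0 .
$$

As $h_1$ is even, it follows that $0<h_1''\le h_1''(0)=s$. Since $c_1'=(h_1')^{-1}$, the function $c_1$ is even and smooth on $(-1,1)$, with $c_1''\ge c_1''(0)=1/s$. In particular, $c_1(z)\ge z^2/(2s)$.

Moreover, $c_1'$ is convex on $[0,1)$ and vanishes at zero, so $c_1'(z)/z$ is nondecreasing. Hence $c_1(z)=F(z^2)$ for a convex function $F$ with $F(0)=0$. Such a function is superadditive. Jensen's inequality gives
$$
\mathbb Ec_1(u)\ge F\big((\mathbb Eu)^2+\operatorname{Var}u\big)\ge c_1(\mathbb Eu)+c_1\big(\sqrt{\operatorname{Var}u}\big).
$$
This proves the lemma. ∎
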